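\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{\large\bf How many assays does a cohort need? Minimax rates and a threshold in the number of examination dates for interval-censored two-phase studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a case-cohort study an expensive exposure is assayed on few subjects, while inexpensive covariates and an interval-censored failure time are often recorded for everyone. Xiao and Long (2025) estimated the covariate function of a transformation model from the assayed subjects, and left open how to use the rest of the cohort. For an exposure with a monotone effect, we determine the minimax rate over all estimators and all sequential designs with $m$ assays in a cohort of size $n$, up to a logarithm in one term. Let $\gamma_n$ be the rate when everyone is assayed. For $J$ exposure levels with separated risks, the rate is $\gamma_n+m^{-1/2}$ if the cohort is examined on at least $2J-1$ dates. It is $\gamma_m$ if there is one date fewer, however large the cohort. Above the threshold, the number of assays needed for a given accuracy is therefore nearly parametric, and one randomly dated examination per subject suffices. For weak effects there is a second threshold at $J$ dates, which also applies to continuous exposures. When the effect size is unknown, a geometric mean of $m$ and $n$ appears as an effective sample size. No smoothness is required of the baseline hazard or of the distribution of the exposure given the other covariates.
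\end{abstract}

\section{Introduction}

When a disease is detected at periodic examinations, its onset is known only to lie between two of them. Cohorts followed in this way usually record many inexpensive covariates. An exposure such as a genotype or a serological marker requires an assay, and can be measured on only a fraction of the subjects.

The case-cohort design of Prentice (1986) assays a random subcohort together with the cases, and its generalized version also subsamples the cases. Zhou, Zhou and Cai (2017) developed a weighted likelihood for interval-censored case-cohort data. Much work has gone into recovering the information carried by unassayed subjects. Robins, Rotnitzky and Zhao (1994) characterized efficient estimators, Breslow et al.\ (2009) calibrated the sampling weights, and Zeng and Lin (2014) used the full likelihood. Zhou and Wong (2024) gave an update estimator for interval-censored data, and Tao, Zeng and Lin (2020) studied optimal designs. These results concern the asymptotic variance of finitely many coefficients. For linear regression with missing blocks of covariates, Risebrow and Berrett (2026) obtained minimax rates.

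Deep neural networks allow the covariate function to be left unspecified. Schmidt-Hieber (2020) showed that they nearly attain the minimax rate $\gamma_n$ over composite H\"older classes, and Zhong, Mueller and Wang (2022) carried this over to the Cox model. Xiao and Long (2025) treated transformation models with interval-censored case-cohort data. Their sampling probabilities are fixed, so the number of assays is proportional to the cohort size, and their estimator uses only assayed subjects. The first open problem they list is to exploit covariates that are available for the entire cohort.

For a categorical exposure, an unassayed subject is a draw from a finite mixture. It is classical that $2J-1$ moments determine a distribution on $J$ points (Lindsay, 1989). Heinrich and Kahn (2018) and Wu and Yang (2020) found optimal rates for mixtures without covariates. Huang, Li and Wang (2013) estimated mixtures of nonparametric regressions with smooth weights, and Kitamura and Laage (2018) proved identification results that allow unrestricted weights. Castelli and Cover (1995) showed that few labels are needed once a mixture is known. These results do not settle our problem. The mixing weights here vary arbitrarily with the covariates, so the conditional moments cannot be estimated at any uniform rate. The component distributions involve an unknown baseline hazard. Finally, the two phases can interact to give a rate that neither gives alone.

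We determine how much the unassayed subjects can contribute. The answer is an explicit effective sample size, which depends on the cohort size, the assay budget, the size of the exposure effect and the number of examination dates. The lower bound holds for every sequential outcome-dependent design, and a random subcohort attains it up to a logarithm in one term. For example, suppose that accuracy $\epsilon$ requires $\epsilon^{-2-\kappa}$ fully observed subjects, and that the exposure is binary with a strong effect. With two examination dates, order $\epsilon^{-2-\kappa}$ assays are necessary. With three dates, order $\epsilon^{-2}\log^2(1/\epsilon)$ assays suffice, whatever the value of $\kappa$.

The proofs borrow several ideas. We select among candidates by pairwise tests, as in Birg\'e (2006). We remove the mixing weights by moment restrictions, in the spirit of Bonhomme (2012), and separate discrete distributions by interpolation, as do Wu and Yang (2020). We remove the baseline by differencing neighbouring observations, as Yatchew (1997) did in a linear model.

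Section~\ref{s2} sets up the problem and the estimator. Section~\ref{s3} states the results, Section~\ref{s4} works out an example, and Section~\ref{s5} discusses limitations. The regularity conditions and the proofs are in the Appendix.

\section{Model, Data and Estimation}\label{s2}

The cohort consists of $n$ independent and identically distributed subjects. A subject has failure time $T$ and covariates $Z=(X,W)$, where $X\in[0,1]^p$ is inexpensive and $W\in[0,1]$ is the exposure. The subject is examined at a finite nonempty set $U$ of times in an interval $\mathcal T$, and $U$ is independent of $T$ given $Z$. We assume the transformation model
\begin{equation}\label{model}
\Pr(T>t\mid Z)=S\{\Lambda_0(t)e^{g_0(Z)}\},\qquad S(y)=e^{-G(y)},\qquad G(y)=r^{-1}\log(1+ry),
\end{equation}
with $r\ge0$ known and $\Lambda_0,g_0$ unknown. The value $r=0$, read as $G(y)=y$, gives proportional hazards, and $r=1$ gives proportional odds.

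Phase I records $X$, $U$ and $\{I(T>t):t\in U\}$ for every subject. Phase II assays $W$ on some of them. A \emph{design with budget $m$} selects subjects one at a time, possibly at random, using all Phase I data and all earlier assays. Its expected number of assays must be at most $m$ under every distribution in the model. We take $8\le m\le n$. Generalized case-cohort, stratified, matched and multi-wave designs are all included.

Fix $J\ge2$ and let $w_j=(j-1)/(J-1)$ for $j=1,\dots,J$. We treat two kinds of exposure.
\begin{itemize}
\item A \emph{categorical} exposure takes values in $\mathcal W=\{w_1,\dots,w_J\}$. Here $\mathcal B$ is the space of continuous piecewise linear functions on $[0,1]$ with these knots.
\item A \emph{continuous} exposure takes values in $\mathcal W=[0,1]$. Here $\mathcal B$ is the space of polynomials of degree at most $J-1$.
\end{itemize}
Each dose-response curve $g_0(x,\cdot)$ belongs to $\mathcal B$, which is no restriction in the categorical case. Let $\mu_W$ and $\mu$ be the uniform distributions on $\mathcal W$ and $[0,1]^p\times\mathcal W$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Since $g_0$ is identified only up to a constant, the loss is
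\[
d(g,g')=\inf_{c\in\mathbb R}\|g-g'-c\|.
\]

Fix a small $\eta>0$. A curve $a\in\mathcal B$ has \emph{effect size} $\rho$ if $\eta\rho\le a'\le\rho$. We assume that each curve $g_0(x,\cdot)$ has an effect size, which may vary with $x$, in a given nonempty set $\mathcal R\subset[0,1]$. The choice $\mathcal R=\{1\}$ describes a strong effect. For a binary exposure, $\mathcal R=[0,1]$ says only that $0\le g_0(x,1)-g_0(x,0)\le1$.

The examinations are described by $K$ known, disjoint, ordered windows $\mathcal T_1,\dots,\mathcal T_K$, which may be single dates. Each window is attended by a positive fraction of the cohort, and no subject needs to attend more than one. Except in Theorem~\ref{t3}, $U$ is independent of $Z$. This covers common schedules, jittered or randomly missed visits, and current status data with randomized dates.

For a subject examined in $\mathcal T_k$, let $Y_k$ indicate survival past the first such examination, and let $\nu_k$ be the distribution of $\Lambda_0$ evaluated at that examination. Among these subjects,
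\begin{equation}\label{link}
\E(Y_k\mid Z)=H_k\{g_0(Z)\},\qquad H_k(t)=\int S(ye^t)\,\nu_k(dy).
\end{equation}
We call $H=(H_1,\dots,H_k,\dots,H_K)$ the \emph{links}. They are unknown. Put $Y_0=H_0=1$.

The estimator is built from tournaments. Suppose that a finite set carries a pseudometric, and that of any two elements at most one beats the other. The radius of an element is its largest distance to an element it does not beat. The \emph{winner} is an element of smallest radius. Then
\begin{equation}\label{tour}
\text{if $g^*$ beats every element farther than $R$ from it, the winner is within $R$ of $g^*$.}
\end{equation}
Indeed, both radii are at most $R$, and one of the two elements does not beat the other.

Draw a simple random subcohort of size $m$ and split it into halves $\mathcal S_1,\mathcal S_2$, with $|\mathcal S_2|=\lfloor m/2\rfloor$.
\begin{enumerate}
\item Form a finite net $\mathcal C$ of candidates for $g_0$, and a much smaller net of candidates for $H$.
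\item For each candidate $H$, run a tournament on $(\mathcal C,\|\cdot\|)$ in which $g$ beats $g'$ if
\begin{equation}\label{stat}
\sum_{k=0}^K\mathbb P_k\{\lambda_k(X)Y_k\}-\mathbb P_{\mathcal S_1}\beta(X,W)<0 .
\end{equation}
Here $\mathbb P_k$ averages over the subjects outside $\mathcal S_2$ for whom $Y_k$ is defined, and $\mathbb P_{\mathcal S_1}$ averages over $\mathcal S_1$. The weights $\lambda_k,\beta$ come from Lemma~\ref{l2}, and change sign when $g$ and $g'$ are exchanged. They do not involve the distribution of $W$ given $X$. Call the winner $\hat g_H$.
\item Choose $\hat g$ among the functions $\hat g_H$ by the tournament of Lemma~\ref{l3}, run on $\mathcal S_2$.
\end{enumerate}
If the exposure effect is negligible, or if the subcohort alone attains the optimal rate, Lemma~\ref{l3} is applied directly to a net. The proof of Theorem~\ref{t1} specifies these two cases.

\section{Theoretical Analysis}\label{s3}

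We use the composite H\"older class $\mathcal H=\mathcal H(L,\boldsymbol\alpha,\boldsymbol d,\tilde{\boldsymbol d},B)$, with intermediate domains rescaled to unit cubes. Its members are the real functions $f_L\circ\cdots\circ f_0$, where $f_l$ is defined on $[0,1]^{d_l}$ and $d_0=p$. Each coordinate of $f_l$ depends on at most $\tilde d_l$ variables and has $\alpha_l$-H\"older norm at most $B$. We assume $g_0(\cdot,w_j)\in\mathcal H$ for every $j$, and set
\[
\tilde\alpha_l=\alpha_l\prod_{k>l}(\alpha_k\wedge1),\qquad \kappa=\max_l\tilde d_l/\tilde\alpha_l,\qquad \gamma_N=N^{-1/(2+\kappa)}.
\]

Let $\iota_1=I(K\ge J)$ and $\iota_2=I(K\ge2J-1\text{ and $W$ is categorical})$. The effective sample size at effect size $\rho>0$ is $N(\rho)=N_1(\rho)\wedge N_2(\rho)$, where
\begin{equation}\label{N}
N_1(\rho)=m+\iota_1\,n\rho^{2J-2},\qquad N_2(\rho)=m\rho^{-2}+\iota_2\,n\rho^{4J-4}.
\end{equation}
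With the convention that $\rho=0$ contributes zero to the supremum, define
\[
\Gamma(b)=\gamma_n+\sup_{\rho\in\mathcal R}\min\{\rho,\ \gamma_{N(\rho)}+b\}.
\]
The minimax risk is
\[
\mathfrak R_{n,m}=\inf_{\text{designs with budget }m}\ \inf_{\hat g}\ \sup_P\ \{\E_P\,d^2(\hat g,g_0)\}^{1/2},
\]
where $P$ ranges over the distributions satisfying the stated conditions. Constants may depend on $J,K,r,\eta$ and the parameters of $\mathcal H$. They do not depend on $n$, $m$ or $\mathcal R$.

\begin{theorem}\label{t1}
Under Conditions (C1)--(C5) of the Appendix, the estimator of Section~\ref{s2} satisfies
\[
\sup_P\{\E_P\,d^2(\hat g,g_0)\}^{1/2}\lesssim\Gamma(m^{-1/2}\log m).
\]
\end{theorem}

\begin{theorem}\label{t2}
Under Conditions (C1)--(C5), $\mathfrak R_{n,m}\gtrsim\Gamma(m^{-1/2})$. This holds already when every subject is examined on the same $K$ dates. If the monotonicity condition (C2) is dropped, then $\mathfrak R_{n,m}\asymp\gamma_m$ for every $K$.
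\end{theorem}

The two sizes in \eqref{N} correspond to two ways of hiding a change in $g_0$ from Phase I. One can change the dose-response curve while keeping $J-1$ moments of the risk score $g_0(x,W)$ fixed, which gives $N_1$. One can also change the distribution of the exposure. This is more visible in Phase II, but it keeps $2J-2$ moments fixed, or any finite number if $W$ is continuous, which gives $N_2$. The term $m^{-1/2}$ is the price of the unknown baseline.

\begin{corollary}[Strong effects]\label{c1}
Assume (C1)--(C5) with $\mathcal R=\{1\}$. If $W$ is categorical and $K\ge2J-1$, then
\[
\gamma_n+m^{-1/2}\lesssim\mathfrak R_{n,m}\lesssim\gamma_n+m^{-1/2}\log m .
\]
In every other case, $\mathfrak R_{n,m}\asymp\gamma_m$.
\end{corollary}

Thus $n^{2/(2+\kappa)}\log^2n$ assays give the full-cohort rate above the threshold. Below it, a positive fraction of the cohort must be assayed.

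\begin{corollary}[Effects of unknown size]\label{c2}
Assume (C1)--(C5) with $\mathcal R=[0,1]$, a categorical exposure and $K\ge2J-1$. Put $\bar N=m^{(2J-2)/(2J-1)}n^{1/(2J-1)}$. Up to a factor $\log m$ in the last term,
\[
\mathfrak R_{n,m}\asymp\big(\gamma_m\wedge n^{-1/(2J+\kappa)}\big)+\big(\gamma_{\bar N}\wedge n^{-1/(4J-2+\kappa)}\big)+m^{-1/2}.
\]
\end{corollary}

The exponent $4J-2$ is the one found by Heinrich and Kahn (2018) for mixtures without labels or covariates. The size $\bar N$ arises only when the two phases are combined.

The threshold persists when the examination times depend on the covariates, including the unobserved exposure. In that case $K$ counts examinations per subject.

\begin{theorem}\label{t3}
Assume (C1)--(C4) and (C5$'$) with $\mathcal R=\{1\}$. If $W$ is categorical and $K\ge2J-1$, then
\[
\gamma_n+m^{-1/2}\lesssim\mathfrak R_{n,m}\lesssim\gamma_n+m^{-1/3}.
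\]
In every other case, $\mathfrak R_{n,m}\asymp\gamma_m$.
\end{theorem}

\section{An Illustration}\label{s4}

Take a binary exposure and eight inexpensive covariates, with smoothness two. Then $\kappa=4$ and $\gamma_n=n^{-1/6}$. With a budget $m=n^a$, the minimax rate is $n^{-\vartheta}$ up to a logarithm, where $\vartheta$ is given in Table~\ref{tab}.

\begin{table}[htbp]
\centering
\caption{Minimax exponents under (C1)--(C5) for $J=2$, $\kappa=4$ and $m=n^a$}\label{tab}
\begin{tabular}{llcc}
\toprule
Dates & Effect size & Range of $a$ & Exponent $\vartheta$\\
\midrule
$K\le2$ & strong or unknown & $(0,1]$ & $a/6$\\
\midrule
$K\ge3$ & strong & $(0,1/3]$ & $a/2$\\
 & & $[1/3,1]$ & $1/6$\\
\midrule
$K\ge3$ & unknown & $(0,1/5]$ & $a/2$\\
 & & $[1/5,2/5]$ & $1/10$\\
 & & $[2/5,5/8]$ & $(2a+1)/18$\\
 & & $[5/8,3/4]$ & $1/8$\\
 & & $[3/4,1]$ & $a/6$\\
\bottomrule
\end{tabular}
\end{table}

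With $n^{1/3}$ assays and a strong effect, a third examination date improves the rate from $n^{-1/18}$ to $n^{-1/6}$. This requires no additional visits, since the existing ones can be staggered at random. When the effect size is unknown there are five regimes. In two of them, a polynomial increase in the budget leaves the rate unchanged.

\section{Concluding Remarks}\label{s5}

Unassayed subjects can change the rate at which a nonparametric covariate function is learned. Whether they do depends on the examination calendar and on the exposure. Outcome-dependent selection cannot improve the exponent over a random subcohort in the setting studied here, where the event probability is bounded away from zero.

The results describe what is statistically possible. Our estimator searches a net exhaustively. Its output can be replaced by sparse ReLU networks with the same rate, using the uniform approximation in the proof of Theorem 1 of Schmidt-Hieber (2020), but we make no claim about gradient training. The gain also relies on a correctly specified $G$. Three questions remain open: whether the logarithm in Theorem~\ref{t1} is needed, the exact dependence on $m$ in Theorem~\ref{t3}, and the rate for $J\ge3$ when successive steps of a dose-response curve have different orders of magnitude.

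\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 273--325.
\item Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.
\item Breslow, N. E., Lumley, T., Ballantyne, C. M., Chambless, L. E. and Kulich, M. (2009). Using the whole cohort in the analysis of case-cohort data. \emph{Am. J. Epidemiol.} 169, 1398--1405.
\item Castelli, V. and Cover, T. M. (1995). On the exponential value of labeled samples. \emph{Pattern Recognit. Lett.} 16, 105--111.
\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46, 2844--2870.
\item Huang, M., Li, R. and Wang, S. (2013). Nonparametric mixture of regression models. \emph{J. Amer. Statist. Assoc.} 108, 929--941.
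\item Karlin, S. and Studden, W. J. (1966). \emph{Tchebycheff Systems}. Interscience.
\item Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.
\item Lindsay, B. G. (1989). Moment matrices: applications in mixtures. \emph{Ann. Statist.} 17, 722--740.
\item Prentice, R. L. (1986). A case-cohort design for epidemiologic cohort studies and disease prevention trials. \emph{Biometrika} 73, 1--11.
\item Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.
\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.
\item Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 1875--1897.
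\item Tao, R., Zeng, D. and Lin, D. Y. (2020). Optimal designs of two-phase studies. \emph{J. Amer. Statist. Assoc.} 115, 1946--1959.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.
\item Xiao, Y. and Long, Y. (2025). Deep learning for interval-censored failure time data from case-cohort studies. arXiv:2509.22081.
\item Yatchew, A. (1997). An elementary estimator of the partial linear model. \emph{Econom. Lett.} 57, 135--143.
\item Zeng, D. and Lin, D. Y. (2014). Efficient estimation of semiparametric transformation models for two-phase cohort studies. \emph{J. Amer. Statist. Assoc.} 109, 371--383.
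\item Zhong, Q., Mueller, J. and Wang, J.-L. (2022). Deep learning for the partially linear Cox model. \emph{Ann. Statist.} 50, 1348--1375.
\item Zhou, Q. and Wong, K. Y. (2024). Improving estimation efficiency of case-cohort studies with interval-censored failure time data. \emph{Stat. Methods Med. Res.}; arXiv:2310.15070.
\item Zhou, Q., Zhou, H. and Cai, J. (2017). Case-cohort studies with interval-censored failure time data. \emph{Biometrika} 104, 17--29.
\end{list}}

\section*{Appendix: Proofs of Theorems}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The letters $c,C$ denote positive constants that may change between occurrences. For a curve $a$, write $|a|_2$ for its $L^2(\mu_W)$ norm and $|a|_\infty$ for its supremum norm. All norms on $\mathcal B$ are equivalent. In particular, $a\in\mathcal B$ has Lipschitz constant at most $C|a|_2$. A member of $\mathcal B$ changes sign at most $J-1$ times. The conditions are as follows.
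\begin{enumerate}
\item[(C1)] $g_0(x,\cdot)\in\mathcal B$ for every $x$, and $g_0(\cdot,w_j)\in\mathcal H$ for every $j$.
\item[(C2)] For every $x$, the curve $g_0(x,\cdot)$ has an effect size in $\mathcal R$.
\item[(C3)] Given $U$, the density of $Z$ with respect to $\mu$ lies in $[\eta,1/\eta]$.
\item[(C4)] $\Lambda_0$ is nondecreasing and takes values in $[\eta,1/\eta]$ on $\mathcal T$.
\item[(C5)] $U$ is independent of $Z$, and $\Pr(U\cap\mathcal T_k\ne\emptyset)\ge\eta$ for every $k$. Also, $\Lambda_0(t')-\Lambda_0(t)\ge\eta$ for $t\in\mathcal T_k$ and $t'\in\mathcal T_{k+1}$.
\item[(C5$'$)] Every subject has at least $K$ examinations. The first $K$ of them, $U_1<\dots<U_K$, satisfy $\Lambda_0(U_{k+1})-\Lambda_0(U_k)\ge\eta$.
\end{enumerate}
For the lower bounds we take $B$ sufficiently large, $\eta$ sufficiently small, and $\tilde d_l\le\min(d_0,\dots,d_l)$, as in the lower bound of Schmidt-Hieber (2020).

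Let $B_0$ bound all functions satisfying (C1), and put $\mathbb I=[-3B_0,3B_0]$. Let $\mathfrak H$ be the set of links \eqref{link} generated by probability measures $\nu_k$ on $[\eta,1/\eta]$ such that $y_{k+1}\ge y_k+\eta$ almost surely under their product. Under (C4) and (C5) the true links $H^0$ belong to $\mathfrak H$. For $H\in\mathfrak H$, let $V_k=\operatorname{span}(H_0,\dots,H_k)$, and write $\|\phi\|_*=\max_k|\lambda_k|$ for $\phi=\sum_k\lambda_kH_k$. Three lemmas, proved at the end, are used throughout.

\begin{proof}[Proof of Theorem~\ref{t1}]
Put $\epsilon=\Gamma(m^{-1/2}\log m)\le2$ and $M=\epsilon^{-2-\kappa}/3$. Since $\epsilon\ge\gamma_n$, we have $M\le n$.

Changing the layer $f_l$ by $t$ in supremum norm changes a composition by $O(t^{\tilde\alpha_l/\alpha_l})$. The $t$-entropy of that layer is $O(t^{-\tilde d_l/\alpha_l})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence the functions satisfying (C1) and (C2) have an $\epsilon$-net $\mathcal C$ in supremum norm with
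\begin{equation}\label{ent}
\log(2|\mathcal C|)\lesssim\epsilon^{-\kappa}=3M\epsilon^2.
\end{equation}
We construct it from an $\epsilon/2$-net inside the class by freezing $x$ on the cubes of a fine grid. Its members are then bounded by $B_0$, satisfy (C2), and involve finitely many curves. Let $g^*\in\mathcal C$ satisfy $\|g^*-g_0\|_\infty\le\epsilon$.

\emph{Step 1: two simple cases.} If $\sup\mathcal R\le\epsilon$, apply Lemma~\ref{l3} to the whole cohort with the candidates $(x,w)\mapsto g(x,0)$, $g\in\mathcal C$. They need no assays, and one of them is within $2\epsilon$ of $g_0$. If $m\ge M$, apply Lemma~\ref{l3} to the subcohort with the candidates $\mathcal C$. In both cases \eqref{ent} gives a squared risk $O(\epsilon^2)$.

Now suppose that $m<M$ and that some $\rho\in\mathcal R$ exceeds $\epsilon$. For every such $\rho$, the definition of $\epsilon$ gives $\gamma_{N(\rho)}+m^{-1/2}\log m\le\epsilon$. Therefore $\epsilon\ge m^{-1/2}\log m$ and
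\[
3M\le N(\rho)\le m+\iota_1\min(m\rho^{-2},n\rho^{2J-2})+\iota_2n\rho^{4J-4}.
\]
So for every $\rho\in\mathcal R$ with $\rho>\epsilon$,
\begin{equation}\label{alt}
\iota_1\min(m\rho^{-2},n\rho^{2J-2})\ge M\qquad\text{or}\qquad\iota_2n\rho^{4J-4}\ge M .
\end{equation}

\emph{Step 2: a small net of links.} The function $z\mapsto\int S(yz)\nu_k(dy)$ is analytic and bounded by one on $\operatorname{Re}z>0$. With $z_0=e^{3B_0}$, Cauchy's estimates give $H_k(t)=\sum_lb_l(1-e^t/z_0)^l$ with $|b_l|\le1$. The series converges geometrically on $\mathbb I$. Rounding its first $C\log m$ coefficients to multiples of $cm^{-J}$ shows that $\mathfrak H$ contains an $m^{-J}$-net $\mathfrak H_m$, for the supremum norm on $\mathbb I$, with $\log|\mathfrak H_m|\lesssim\log^2m$.

\emph{Step 3: the weights in \eqref{stat}.} Fix $H\in\mathfrak H_m$, a pair $g,g'\in\mathcal C$ and a point $x$. Let $a=g(x,\cdot)$, $b=g'(x,\cdot)$ and $\delta(x)=|a-b|_2$. Let $\rho\in\mathcal R$ be the larger of the two effect sizes. If $\delta(x)\le3\epsilon$, set all weights to zero. Otherwise take $\phi=\sum_k\lambda_k(x)H_k$ and $\beta(x,\cdot)$ from Lemma~\ref{l2}. If $|a-b|_\infty\ge3\rho$, use part (a). If not, then $\rho>\epsilon$, and we use part (b) or (c) according to which inequality in \eqref{alt} holds. In all cases,
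\begin{equation}\label{size}
\frac{\|\phi\|_*^2}{n}+\frac{|\beta|_\infty^2}{m}\lesssim\frac{\delta(x)^2}{M},\qquad
\frac{\|\phi\|_*}{n}+\frac{|\beta|_\infty}{m}\lesssim\frac1M,\qquad
\|\phi\|_*m^{-J}\lesssim\epsilon\,\delta(x).
\end{equation}
The second bound uses $M\le n$ and, in part (b), $\delta(x)<3\rho$. The third uses $\epsilon\ge m^{-1/2}$ and, in parts (b) and (c), $\rho>\epsilon$.

\emph{Step 4: the first tournament.} Take $H\in\mathfrak H_m$ within $m^{-J}$ of $H^0$. Let $g=g^*$ and $\Delta=\|g^*-g'\|$. By (C3), $\E\delta^2(X)\asymp\Delta^2$, and the density of $W$ given $X$ is at least $\eta^2$. By \eqref{link}, the population value of \eqref{stat} is
\[
\E\Big[\sum_k\lambda_k(X)H_k^0\{g_0(Z)\}-\beta(Z)\Big].
\]
Replace $H^0$ by $H$ and then $g_0$ by $g^*$. By \eqref{size} and \eqref{lip}, this changes the integrand by at most $C\epsilon\delta(X)$. By \eqref{sep}, the population value is therefore at most
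\begin{equation}\label{mean}
\E\big[\{-c\delta^2(X)+C\epsilon\delta(X)\}I\{\delta(X)>3\epsilon\}\big]\le-c'\Delta^2+C'\epsilon^2 .
\end{equation}

Outside an event of probability $Ce^{-cn}$, every average $\mathbb P_k$ has at least $cn$ terms. Given which subjects enter $\mathbb P_k$, its terms are independent and identically distributed. Apply Bernstein's inequality separately to the $K+2$ averages in \eqref{stat}, using the first two bounds in \eqref{size}. For $\Delta\ge C_1\epsilon$ with $C_1$ large, the probability that $g^*$ fails to beat $g'$ outside the exceptional event is at most $Ce^{-cM\Delta^2}$. A union bound with \eqref{ent}, followed by \eqref{tour}, gives
\[
\Pr(\|\hat g_H-g^*\|>C_1\epsilon)\lesssim\exp(-\epsilon^{-\kappa})+e^{-cn}\lesssim\epsilon^2 .
\]
The candidates are bounded, so $\E\|\hat g_H-g_0\|^2\lesssim\epsilon^2$.

\emph{Step 5: the second tournament.} The list $\{\hat g_H:H\in\mathfrak H_m\}$ is independent of the data in $\mathcal S_2$. Lemma~\ref{l3} gives $\E d^2(\hat g,g_0)\lesssim\epsilon^2+m^{-1}\log^2m\lesssim\epsilon^2$.
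\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Examine every subject at fixed dates $u_k\in\mathcal T_k$. Let $X$ be uniform and let $\Lambda_0=k$ on $\mathcal T_k$, so that $H_k(t)=S(ke^t)$. We use this formula for all $k\le K\vee2J$, and Lemma~\ref{l1} applies to the longer system. Fix $\rho\in\mathcal R$ and put $e_0(w)=w/2$. Under the reference distribution $P_0$, the curve at every $x$ is $\rho e_0$, and $W$ has distribution $\mu_W$ independently of $X$.

\emph{Step 1: information under an arbitrary design.} Let $P$ have bounded curves $a_x$ and conditional exposure densities $q_x\in[1/2,2]$. Put
\[
\Delta_k(x)=\int H_k(a_x)q_x\,d\mu_W-\int H_k(\rho e_0)\,d\mu_W .
\]
The selection probabilities cancel from the likelihood ratio. Given the past, a newly assayed exposure has its conditional distribution given that subject's Phase I record. The $K+1$ outcome probabilities are bounded away from zero. The chain rule, with each Kullback--Leibler term bounded by a $\chi^2$ divergence, therefore bounds the divergence between the distributions of all observed data by
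\begin{equation}\label{KL}
\mathrm{KL}(P,P_0)\lesssim n\sup_x\max_{k\le K}\Delta_k(x)^2+m\sup_x\big(|a_x-\rho e_0|_\infty^2+|q_x-1|_\infty^2\big).
\end{equation}

\emph{Step 2: two paths with matching moments.} By Lemma~\ref{l1}(ii), there is $\psi_l\in V_l$ of the form $\psi_l(t)=t^l\omega_l(t)$, with $\omega_l$ smooth and $\omega_l(0)=1$. Define
\[
\psi_{l,\rho}(v)=v^l\omega_l(\rho v),\qquad \mathsf m_l(e,q)=\int\psi_{l,\rho}(e)\,q\,d\mu_W .
\]
These are smooth in all their arguments, including $\rho\in[0,1]$. The span of $\psi_{0,\rho},\dots,\psi_{k,\rho}$ is a rescaling of $V_k$ when $\rho>0$, and consists of the polynomials of degree at most $k$ when $\rho=0$. So the zero counts of Lemma~\ref{l1}(i) hold for every $\rho\in[0,1]$.

We construct two paths $(e_s,q_s)$, $|s|\le s_0$, through $(e_0,1)$, with $e_s\in\mathcal B$. Each is obtained by inverting a map whose derivative is nonsingular for all $\rho\in[0,1]$. By compactness, $s_0$ and the bounds on the derivatives of the paths can be taken independent of $\rho$.

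\emph{Path 1} keeps $q_s=1$. Consider the map $e\mapsto(\mathsf m_1,\dots,\mathsf m_J)$ on $\mathcal B$. If its derivative at $e_0$ were singular, then $\phi'\circ e_0$ would be orthogonal to $\mathcal B$ for some nonconstant $\phi$ in the span of $\psi_{0,\rho},\dots,\psi_{J,\rho}$. This function has at most $J-1$ zeros with multiplicity. The polynomial with exactly these zeros agrees on $\mathcal W$ with a member of $\mathcal B$. Its product with $\phi'\circ e_0$ has one sign and vanishes at no more than $J-1$ points, contradicting orthogonality. We may thus define $e_s$ by keeping $\mathsf m_1,\dots,\mathsf m_{J-1}$ fixed and increasing $\mathsf m_J$ by $s$.

\emph{Path 2, categorical exposure.} Consider the map from the $2J$ values $e(w_j),q(w_j)$ to $(\mathsf m_0,\dots,\mathsf m_{2J-1})$. A singular derivative would give a nonzero $\phi$ in the span of $\psi_{0,\rho},\dots,\psi_{2J-1,\rho}$ with $J$ double zeros, which is impossible. Keep $\mathsf m_0,\dots,\mathsf m_{2J-2}$ fixed and increase $\mathsf m_{2J-1}$ by $s$. The velocity of $e_s$ at zero does not vanish. Otherwise the velocity of $q_s$ would annihilate $\psi_{0,\rho},\dots,\psi_{J-1,\rho}$ at $J$ distinct points, and would vanish too.

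\emph{Path 2, continuous exposure.} Put $e_s=e_0+s$ and $q_s=1+\sum_{l\le K}b_l(s)\psi_{l,\rho}(e_0)$. Choose the coefficients $b_l(s)$ so that $\mathsf m_0,\dots,\mathsf m_K$ stay fixed. This is a linear system whose matrix at $s=0$ is a nonsingular Gram matrix.

After reducing $s_0$, on both paths $q_s$ is a density in $[1/2,2]$, the curve $\rho e_s$ has effect size $\rho$, and
\[
|e_s-e_0|_2\asymp|s|,\qquad|q_s-1|_\infty\lesssim|s|.
\]
Suppose that a path fixes $\mathsf m_0,\dots,\mathsf m_{j-1}$, and use the curve $\rho e_s$ with the density $q_s$. Then $\Delta_k=0$ for $k<j$. For $k\ge j$, write $H_k(t)$ as a combination of $\psi_0,\dots,\psi_{j-1}$ plus $t^j$ times a smooth function. This gives $|\Delta_k|\lesssim\rho^j|s|$. The three constructions have $j=J$, $2J-1$ and $K+1$. If $\rho>0$ and path $i$ is used with parameter $s(x)$ at each $x$, then \eqref{KL} becomes
\begin{equation}\label{KL2}
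\mathrm{KL}(P,P_0)\lesssim N_i(\rho)\,\rho^2\sup_xs(x)^2,\qquad i=1,2.
\end{equation}

\emph{Step 3: many hypotheses.} We adapt the construction of Schmidt-Hieber (2020). Let the layer $l$ attain $\kappa$, and write $\tilde d=\tilde d_l$ and $\tilde\alpha=\tilde\alpha_l$. Let $\tilde x$ denote the first $\tilde d$ coordinates of $x$. Suppose that $v$ and its derivatives up to order $\lceil\alpha_l\rceil$ are bounded by one. Then
\begin{equation}\label{member}
x\mapsto b+h^{\tilde\alpha}v(\tilde x/h)\quad\text{belongs to $\mathcal H$ whenever $|b|\le1$ and $0<h\le1$.}
\end{equation}
To see this, let the earlier layers pass on $\tilde x$, and let layer $l$ compute $h^{\alpha_l}[\{2+v(\tilde x/h)\}/3]^{\alpha_l/\tilde\alpha}$. Let each later layer $k$ apply $y\mapsto y^{\alpha_k\wedge1}$, and absorb a final affine map into the last layer.

Fix $\rho>0$ and a path $i$. Let $1/h$ be the smallest integer that is at least $8$ and satisfies $h^{\tilde\alpha}\le\rho\wedge\gamma_{N_i(\rho)}$. Let $\chi\ne0$ be a smooth function with values in $[0,1]$, supported in $(0,1/2)^{\tilde d}$. For a binary vector $\sigma$ indexed by $j\in\{0,\dots,1/h-1\}^{\tilde d}$, put $v_\sigma(y)=\sum_j\sigma_j\chi(y-j)$. The Varshamov--Gilbert bound provides the zero vector and at least $2^{h^{-\tilde d}/8}$ others, any two of which differ in at least one eighth of their entries. Let $P_\sigma$ follow the path with
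\[
s(x)=c_0h^{\tilde\alpha}\rho^{-1}v_\sigma(\tilde x/h),
\]
where $c_0$ is a small constant.

Put $\tau=h^{\tilde\alpha}/\rho\le1$. The function $y\mapsto\{e_{c_0\tau y}(w_j)-e_0(w_j)\}/\tau$ on $[0,1]$ and its derivatives are $O(c_0)$. Hence \eqref{member} gives (C1), and the other conditions hold by construction. The resulting functions $g_\sigma$ are separated by $cc_0h^{\tilde\alpha}$ in $\|\cdot\|$. They agree on a set of measure at least $1/2$, so $d^2(g_\sigma,g_{\sigma'})\ge\|g_\sigma-g_{\sigma'}\|^2/2$. By \eqref{KL2},
\[
\mathrm{KL}(P_\sigma,P_0)\lesssim c_0^2N_i(\rho)h^{2\tilde\alpha}\le c_0^2h^{-\tilde d}.
\]
For small $c_0$, this is at most $1/16$ of the logarithm of the number of alternatives. Fano's method (Tsybakov, 2009, Theorem 2.5) then bounds the risk below by a constant times the separation. Thus
\[
\mathfrak R_{n,m}\gtrsim\rho\wedge\gamma_{N_i(\rho)},\qquad i=1,2.
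\]
For any $\rho\in\mathcal R$, the same argument applies to $g_\sigma=\rho e_0+c_0h^{\tilde\alpha}v_\sigma(\tilde x/h)$ with $q_x=1$ and $h^{\tilde\alpha}\asymp\gamma_n$. Here \eqref{KL} is $O(c_0^2nh^{2\tilde\alpha})$, so $\mathfrak R_{n,m}\gtrsim\gamma_n$.

\emph{Step 4: the unknown baseline.} Use path 1 with $s$ constant in $x$ and $\rho s=c_0(\rho\wedge m^{-1/2})$. The moment $\mathsf m_1$ is fixed and $\psi_{1,\rho}$ is strictly monotone, so $e_s-e_0$ vanishes somewhere in $[0,1]$. Its distance from the constants is therefore comparable to its norm, and $d(\rho e_s,\rho e_0)\asymp\rho s$.

Replace the baseline value $k$ by the number $y_k$ that solves
\[
\int S(y_ke^{\rho e_s})\,d\mu_W=\int S(ke^{\rho e_0})\,d\mu_W .
\]
Monotonicity gives $|\log(y_k/k)|\lesssim\rho s$, so (C4) and (C5) still hold. The Phase I distribution is now exactly that under $P_0$. The chain rule of Step 1 bounds the divergence by $Cm\rho^2s^2\le Cc_0^2$. Le Cam's two-point bound gives $\mathfrak R_{n,m}\gtrsim\rho\wedge m^{-1/2}$. Together with Step 3, and after taking the supremum over $\rho$, this proves $\mathfrak R_{n,m}\gtrsim\Gamma(m^{-1/2})$.

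\emph{Step 5: dropping (C2).} Take $h^{\tilde\alpha}\asymp\gamma_m$, $q_x=1$ and
\[
g_\sigma(x,w)=c_0h^{\tilde\alpha}(2w-1)\sum_j(2\sigma_j-1)\chi(\tilde x/h-j).
\]
Since $2W-1$ is symmetric, the Phase I distribution does not depend on $\sigma$. All divergences are therefore $O(c_0^2mh^{2\tilde\alpha})$, and the argument of Step 3 gives the lower bound $\gamma_m$. Lemma~\ref{l3}, applied to the subcohort and a $\gamma_m$-net of the class (C1), gives the matching upper bound.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{c1} and~\ref{c2}]
Corollary~\ref{c1} follows from $N(1)=m+\iota_2n$. For Corollary~\ref{c2}, use $\gamma_{N_1\wedge N_2}=\gamma_{N_1}\vee\gamma_{N_2}$ and $\gamma_{A+A'}\asymp\gamma_A\wedge\gamma_{A'}$. It remains to maximize
\[
\min\{\rho,\gamma_m,\gamma_{n\rho^{2J-2}}\}\qquad\text{and}\qquad\min\{\rho,\gamma_{m\rho^{-2}},\gamma_{n\rho^{4J-4}}\}
\]
over $0<\rho\le1$. In each minimum the first two entries are nondecreasing in $\rho$, while the third decreases and meets each of them in $(0,1]$. The maximum is the smaller of the two values at which they meet. These values are $n^{-1/(2J+\kappa)}$ and $\gamma_m$ in the first case, and $n^{-1/(4J-2+\kappa)}$ and $\gamma_{\bar N}$ in the second. All four are at least $\gamma_n$.
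\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
The distributions used for Theorem~\ref{t2} satisfy (C5$'$), which gives the lower bounds. Lemma~\ref{l3} does not use (C5), so it gives the upper bound $\gamma_m$.

For the remaining bound, put $\epsilon=\gamma_n+m^{-1/3}$ and take $\mathcal C$ as in \eqref{ent}. Condition on the schedules of the subjects outside $\mathcal S_2$. Uniformly bounded monotone functions have $\epsilon$-entropy $O(1/\epsilon)$ in $L^2$ of any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). Apply this to the empirical measure of the times $U_{ik}$, $k\le K$. The baselines that satisfy (C4) and (C5$'$) at these times then contain an $\epsilon$-net whose log-cardinality is $O(1/\epsilon)$.

For $\Lambda$ in this net, give subject $i$ the links $H_{ik}(t)=S\{\Lambda(U_{ik})e^t\}$, which belong to $\mathfrak H$. Define weights $\lambda_{ik}(x)$ as in Step 3 of the proof of Theorem~\ref{t1}, using only parts (a) and (c) of Lemma~\ref{l2} with $\rho=1$. Then $\beta=0$ and $|\lambda_{ik}(x)|\lesssim\delta(x)$. Replace \eqref{stat} by the average over $i\notin\mathcal S_2$ of
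\[
\lambda_{i0}(X_i)+\sum_{k=1}^K\lambda_{ik}(X_i)I(T_i>U_{ik}).
\]
Condition (C3) holds given $U_i$, so \eqref{mean} holds for each subject, apart from a link error of at most $C\Delta\sum_k|\Lambda(U_{ik})-\Lambda_0(U_{ik})|$. For the net element nearest to $\Lambda_0$, these errors average to $O(\Delta\epsilon)$. For $\Delta\ge C_1\epsilon$, Bernstein's inequality bounds the probability that $g^*$ fails to beat $g'$ by $e^{-cn\Delta^2}$. As before, the winner for this baseline has squared risk $O(\epsilon^2)$. Selecting among the winners by Lemma~\ref{l3} adds $O\{1/(m\epsilon)\}=O(\epsilon^2)$.
\end{proof}

We now prove the three lemmas. The first shows that the links behave like polynomials, uniformly over $\mathfrak H$. Square brackets denote divided differences, with repeated nodes allowed.

\begin{lemma}\label{l1}
Let $H\in\mathfrak H$ and $1\le k\le K$.
\begin{enumerate}
\item[(i)] A nontrivial combination $\phi$ of $H_0,\dots,H_k$ has at most $k$ zeros. If $\phi$ is nonconstant, then $\phi'$ has at most $k-1$ zeros. Zeros are counted with multiplicity.
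\item[(ii)] For $t_0,\dots,t_k\in\mathbb I$ and real numbers $b_0,\dots,b_k$, there is a unique $\phi\in V_k$ with $\phi[t_0,\dots,t_l]=b_l$ for all $l\le k$. It satisfies $\|\phi\|_*\lesssim\max_l|b_l|$.
\item[(iii)] For $z_1,\dots,z_{k-1}\in\mathbb I$, there is $\phi\in V_k$ with $\|\phi\|_*\le1$ and $\phi'(t)=\omega(t)\prod_i(t-z_i)$, where $c\le\omega\le C$ on $\mathbb I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiation gives
\[
\partial_z^lS(yz)=C_l\,S(yz)\Big(\frac{y}{1+ryz}\Big)^l,\qquad C_l=(-1)^l\prod_{i<l}(1+ir)\ne0 .
\]
For $0=y_0<y_1<\dots<y_k$, the Wronskian of the functions $z\mapsto S(y_iz)$ thus equals $\prod_lC_l\prod_iS(y_iz)$ times a Vandermonde determinant in increasing arguments. It has a fixed nonzero sign. Integrate over $\nu_1\otimes\dots\otimes\nu_k$ and substitute $z=e^t$. This shows that the Wronskian of $H_0,\dots,H_k$ never vanishes, for each $k$. It equals the Wronskian of $H_1',\dots,H_k'$. If all initial Wronskians of $j$ functions are nonzero on an interval, every nontrivial combination has at most $j-1$ zeros there, with multiplicity (Karlin and Studden, 1966, Chapter XI, Section 1). This proves (i).

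By (i), the matrix of the interpolation problem in (ii) is invertible. It is continuous in the nodes and weakly continuous in $(\nu_1,\dots,\nu_K)$, and these range over a compact set. Its inverse is therefore uniformly bounded. This proves (ii), and the same argument applies to the system $H_1',\dots,H_k'$.

For (iii), choose $\phi=\sum_{l=1}^k\lambda_lH_l$ with $\|\phi\|_*=1$ such that $\phi'$ vanishes at the $k-1$ nodes. Then $\omega(t)=\phi'[z_1,\dots,z_{k-1},t]$ is bounded. The analogue of (ii) for the derivatives gives $|\omega(t)|\ge c$. Change the sign of $\phi$ if necessary.
\end{proof}

The second lemma separates two dose-response curves simultaneously for all distributions of the exposure. The size of $\phi$ determines the cost in Phase I, and the size of $\beta$ determines the cost in Phase II.

\begin{lemma}\label{l2}
Let $H\in\mathfrak H$. Let $a,b\in\mathcal B$ be bounded by $B_0$ and have effect sizes whose maximum is $\rho\le1$. Suppose $\delta=|a-b|_2>0$. Let $\mathbb J$ be the convex hull of their ranges, extended by $\delta$ at both ends. In each case below there are $\phi\in V_K$ and $\beta:\mathcal W\to\mathbb R$ such that
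\begin{equation}\label{sep}
\int(\phi\circ a-\beta)q\,d\mu_W\le-c\delta^2,\qquad\int(\phi\circ b-\beta)q\,d\mu_W\ge c\delta^2
\end{equation}
for every probability density $q\ge\eta^2$, and
\begin{equation}\label{lip}
|\phi'|\le C\delta\quad\text{on }\mathbb J .
\end{equation}
\begin{enumerate}
\item[(a)] If $|a-b|_\infty\ge3\rho$, one can take $\beta=0$ and $\|\phi\|_*\lesssim\delta$.
\item[(b)] If $|a-b|_\infty<3\rho$ and $\iota_1=1$, one can take $|\beta|_\infty\lesssim\delta\rho$ and $\|\phi\|_*\lesssim\delta\rho^{1-J}$.
\item[(c)] If $|a-b|_\infty<3\rho$ and $\iota_2=1$, one can take $\beta=0$ and $\|\phi\|_*\lesssim\delta\rho^{2-2J}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In place of \eqref{sep}, it suffices to arrange
\begin{equation}\label{sep2}
\phi\circ a\le\beta\le\phi\circ b\ \text{ on }\mathcal W,\qquad\int(\phi\circ b-\phi\circ a)\,d\mu_W\gtrsim\delta^2 .
\end{equation}
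Indeed, put $u=\int(\beta-\phi\circ a)d\mu_W$ and $v=\int(\phi\circ b-\beta)d\mu_W$. The integrals in \eqref{sep} are then at most $-\eta^2u$ and at least $\eta^2v$, respectively. Subtracting the constant $\eta^2(v-u)/2$ from $\phi$ gives \eqref{sep}. This constant is $O(\delta^2)$ by \eqref{lip}, so the size bounds are unaffected.

(a) Each range has length at most $\rho$, so the gap between them is at least $\delta/3$. Let $z$ lie in the gap. Since $|H_1'|\asymp1$ on $\mathbb I$, one of the functions $\phi=\pm\delta\{H_1-H_1(z)\}$ has the required properties.

In the other two cases, $\mathbb J$ has length $O(\rho)$.

(b) Choose zeros $v_1<\dots<v_k$ of $b-a$, with $k\le J-1$, such that $b-a$ weakly alternates in sign on the $k+1$ resulting intervals. Put $z_i=a(v_i)=b(v_i)$. Lemma~\ref{l1}(iii) gives $\phi\in V_{k+1}$ with
\[
\phi'(t)=\pm\delta\rho^{-k}\omega(t)\prod_{i=1}^k(t-z_i),\qquad\phi\{a(0)\}=0,\qquad\|\phi\|_*\lesssim\delta\rho^{-k}.
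\]
This implies \eqref{lip}. The function $\beta=\phi\circ a$ satisfies $|\beta|_\infty\lesssim\delta\rho$.

Both curves are nondecreasing. Hence $a(w)$ and $b(w)$ are both at most $z_i$ when $w\le v_i$, and both at least $z_i$ when $w\ge v_i$. For the right choice of sign, $D(w)=\phi\{b(w)\}-\phi\{a(w)\}$ is thus the integral of $|\phi'|$ over the interval with endpoints $a(w)$ and $b(w)$.

The average modulus of a polynomial of degree less than $J$ over an interval is at least a constant times its modulus at the midpoint. The curve $\bar a=(a+b)/2$ has slope at least $\eta\rho/2$. The difference $b-a$ is $C\delta$-Lipschitz and vanishes at $v_i$. So
\[
|\bar a(w)-z_i|\gtrsim\rho|w-v_i|\gtrsim\rho\,|b(w)-a(w)|/\delta .
\]
It follows that $D(w)\gtrsim\delta^{1-k}|b(w)-a(w)|^{k+1}$. Equivalence of norms gives $\int D\,d\mu_W\gtrsim\delta^2$, which proves \eqref{sep2}.

(c) By symmetry, assume that $a$ has effect size $\rho$. Put
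\[
a_j=\frac{a(w_j)-a(0)}\rho,\quad b_j=\frac{b(w_j)-a(0)}\rho,\quad P_a(v)=\prod_j(v-a_j),\quad P_b(v)=\prod_j(v-b_j).
\]
Both sequences are nondecreasing and lie in $[-4,4]$, and the $a_j$ are $\eta/J$-separated.

We claim that the supremum norm of $P_a-P_b$ on $[-5,5]$ is of exact order $\delta/\rho$. The upper bound is immediate. For the lower bound, let $s=\min\{\eta/(3J),\max_j|a_j-b_j|\}\asymp\delta/\rho$. At the two points $a_j\pm s$, the polynomial $P_a$ has opposite signs and modulus at least $cs$. If the norm of $P_a-P_b$ were less than $cs$, then $P_b$ would have a root in each of the disjoint intervals $(a_j-s,a_j+s)$. The ordering would force $|a_j-b_j|<s$ for every $j$, a contradiction.

Now define
\[
Q(t)=\rho^2\,(P_a^2-P_b^2)\Big(\frac{t-a(0)}\rho\Big).
\]
The leading terms cancel, so $Q$ has degree at most $2J-1$. Also $|Q^{(l)}|\lesssim\delta\rho^{1-l}$ on $\mathbb J$, and
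\[
Q\{a(w_j)\}=-\rho^2P_b(a_j)^2\le0\le\rho^2P_a(b_j)^2=Q\{b(w_j)\}.
\]
The polynomial $P_b-P_a$ has degree less than $J$ and the $a_j$ are separated. Hence $\sum_jP_b(a_j)^2=\sum_j(P_b-P_a)(a_j)^2\gtrsim(\delta/\rho)^2$. So $Q$ satisfies \eqref{sep2} with $\beta=0$.

Let $\phi\in V_{2J-1}$ interpolate $Q$ at the $2J$ nodes $a(w_j),b(w_j)$, counted with multiplicity. Then $\phi$ satisfies \eqref{sep2} as well, and Lemma~\ref{l1}(ii) gives $\|\phi\|_*\lesssim\delta\rho^{2-2J}$. Finally, $\phi-Q$ has $2J$ zeros in $\mathbb J$ and $Q^{(2J)}=0$. Rolle's theorem gives $|\phi'-Q'|\lesssim\rho^{2J-1}\|\phi\|_*\lesssim\delta$ on $\mathbb J$, which proves \eqref{lip}.
\end{proof}

The last lemma selects from a finite list at no cost for the unknown baseline.

\begin{lemma}\label{l3}
Assume (C3) and (C4). Let $g_0$ and the members of a finite set $\mathcal C$ be bounded by $B_0$. From $m'\ge2$ independent subjects one can select $\hat g\in\mathcal C$ with
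\[
\E d^2(\hat g,g_0)\lesssim\min_{g\in\mathcal C}d^2(g,g_0)+\frac{\log(2|\mathcal C|)}{m'} .
\]
The rule uses the covariates only through the values $g(Z_i)$, $g\in\mathcal C$.
\end{lemma}

\begin{proof}
We may assume that $m'$ is even. Condition on the schedules, and order the subjects by the time $t_i$ of their first examination. Put $Y_i=I(T_i>t_i)$ and $F(v)=S(e^v)$. For a vector $f$, let $(\nabla f)_j=f_{2j}-f_{2j-1}$. Write $\|\cdot\|_2$ for the Euclidean norm.

Let $\mathcal L$ be the set of nondecreasing vectors with entries in $[-A,A]$, where $A=2B_0+\log(1/\eta)$. Let $g^*$ minimize $d(g,g_0)$ over $\mathcal C$. After moving a constant between $g_0$ and $\log\Lambda_0$, we may assume that $d(g^*,g_0)=\|g^*-g_0\|$ and that $\ell^0=(\log\Lambda_0(t_i))_i$ belongs to $\mathcal L$.

For $g,g'\in\mathcal C$ and $\ell,\ell'\in\mathcal L$, put $v_i=\ell_i+g(Z_i)$ and $v_i'=\ell_i'+g'(Z_i)$. Define
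\[
D=\nabla\{(g'-g)(Z_i)\}_i,\qquad R_i=\frac{Y_i-F(v_i)}{F[v_i,v_i']},\qquad\Xi(g,\ell;g',\ell')=\langle D,\nabla R\rangle .
\]
The denominator is smooth and bounded away from zero on the relevant compact set. Exchanging the two parameters changes the sign of $D$ and decreases $R_i$ by $v_i'-v_i$. Therefore
\begin{equation}\label{sum}
\Xi(g,\ell;g',\ell')+\Xi(g',\ell';g,\ell)=\|D\|_2^2+\langle D,\nabla(\ell'-\ell)\rangle\ge\|D\|_2^2-C,
\end{equation}
because the entries of $D$ are bounded and $\ell,\ell'$ have bounded variation.

Put $\Xi(g,g')=\inf_\ell\sup_{\ell'}\Xi(g,\ell;g',\ell')$, and let $g$ beat $g'$ if $\Xi(g,g')<\Xi(g',g)$. Let $\hat g$ be the winner for the pseudometric $d$. Write $\zeta=\sup_{\ell'}\Xi(g^*,\ell^0;g',\ell')$. Then $\Xi(g^*,g')\le\zeta$, while \eqref{sum} gives $\Xi(g',g^*)\ge\|D\|_2^2-C-\zeta$. So $g^*$ beats $g'$ whenever
\begin{equation}\label{win}
2\zeta+C<\|D\|_2^2 .
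\end{equation}

To bound $\zeta$, condition also on the covariates and put $\xi_i=Y_i-F\{\ell_i^0+g_0(Z_i)\}$. These variables are independent, centred and bounded. By the Cauchy--Schwarz inequality,
\[
\zeta\le C\|D\|_2\Big\{\sum_i(g^*-g_0)^2(Z_i)\Big\}^{1/2}+\sup_{\ell'}\sum_i\xi_if_i(\ell_i'),
\]
where $f_i(y)=(-1)^iD_{\lceil i/2\rceil}/F[\ell_i^0+g^*(Z_i),\,y+g'(Z_i)]$. On $[-A,A]$ we have $|f_i|+|f_i'|\le C|D_{\lceil i/2\rceil}|$. Each set $\{i:\ell_i'>y\}$ is a terminal segment of the indices. The supremum is thus at most
\[
\Big|\sum_i\xi_if_i(-A)\Big|+\int_{-A}^A\max_k\Big|\sum_{i\ge k}\xi_if_i'(y)\Big|\,dy .
\]
By Doob's inequality, this has mean at most $C\|D\|_2$. By the bounded differences inequality, it exceeds $C\|D\|_2(1+\sqrt x)$ with probability at most $e^{-x}$.

Given the schedules alone, the variables $D_j^2$ are independent and bounded. Each has mean at least the sum of two conditional variances of $(g'-g^*)(Z)$, and hence at least $2\eta\,d^2(g^*,g')$ by (C3). Let $t^2\ge d^2(g^*,g_0)+\log(2|\mathcal C|)/m'$. Bernstein's inequality and a union bound show that, with probability at least $1-Ce^{-m't^2}$,
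\[
\sum_i(g^*-g_0)^2(Z_i)\le Cm't^2,\qquad\zeta\le C\|D\|_2\sqrt{m'}\,t,\qquad\|D\|_2^2\ge cm'd^2(g^*,g')
\]
for all $g'$ with $d(g^*,g')\ge C_1t$. For large $C_1$ these inequalities imply \eqref{win}, and \eqref{tour} gives $d(\hat g,g^*)\le C_1t$. Integrating this tail bound over $t$ proves the lemma.
\end{proof}

\end{document}
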